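# Learning spatial random effects from a single visit in multistate current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-sectional studies of periodontal disease, all teeth of a subject are examined once, at the same visit. Das et al. (2025) describe such data by a multistate accelerated failure time model with Gaussian spatial effects, an unknown error law, and Dirichlet relative sojourn times. Opposing teeth share a random effect, and this replication separates the variance components of the latent event times. We ask how much of it survives the single inspection. The spatial covariance matrix remains identifiable, but it cannot be estimated uniformly at any polynomial rate. For standard inspection laws, error densities of Sobolev smoothness $s$, and almost every Dirichlet parameter $(\alpha_1,\dots,\alpha_K)$, the minimax rate is $(\log n)^{-(1+s+\alpha_2+\dots+\alpha_K)}$. The difficulty is confined to one direction of the matrix, and a polynomial rate returns if the teeth have separate inspection times. When only tooth loss is recorded and no smoothness is assumed, the minimax relative error is $(\pi^2/6+o(1))/\log n$.

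**Keywords:** Accelerated failure time model; clustered data; extremal functions; minimax rate; Sheppard's correction; variance components.

## 1 Introduction

Accelerated failure time (AFT) models with Gaussian random effects and flexible errors are an established tool for clustered, interval-censored event times (Komárek and Lesaffre, 2007). Das et al. (2025) extend them to multistate current status data from the GAAD study of periodontal disease. They give each pair of opposing teeth one random effect, and read the spatial structure of the mouth from the inverse of the covariance matrix $\Sigma$ of these effects.

Earlier theory suggests that $\Sigma$ should be easy to estimate. For two event times inspected together, Wang and Ding (2000) estimate a copula parameter at rate $n^{-1/2}$ with unknown margins, and Jewell et al. (2005) efficiently estimate smooth functionals of the three identifiable distribution functions. Without censoring, a shared additive effect is identified from two replicates (Kotlarski, 1967), and even from the joint law of two order statistics (Cho et al., 2024). Logarithmic rates for a Gaussian variance are known in deconvolution *without* replicates (Matias, 2002; Butucea and Matias, 2005). We know of no corresponding rate for a shared AFT effect under a common inspection time.

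Three questions arise. (a) Das et al. identify $\Sigma$ from the covariance matrix of the latent log times, which are never seen. Do the observed data identify it? (b) If so, how accurately can it be estimated? (c) Do the intermediate disease states help?

We answer all three. *First*, $\Sigma$ is identifiable with every other parameter unknown. *Second*, its minimax rate is logarithmic despite the replication. *Third*, each unit of Dirichlet mass after the first transition is worth exactly one derivative of the error density. *Finally*, in the two-state model we find the exact minimax constant.

Section 2 gives the model and the results, Section 3 applies them to the GAAD design, and Section 4 concludes. All proofs are in the Supplement.

## 2 Statistical methodology

### 2.1 Model and likelihood

We observe $n$ independent subjects, each with $m=2d$ teeth, and suppress the subject index. Tooth $j$ moves through the states $0\to1\to\dots\to K$ and enters state $k$ at time $T_j^{(k)}$, where
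$$\log T_j^{(k)}=\mu_j+b_j+\epsilon_j+\log V_j^{(k)},\qquad \mu_j=g(x_j^\top\beta).$$
Here $\|x_j\|\le1$, $\|\beta\|=1$, and $g$ is nondecreasing with $g(-1)=0$. The random effects satisfy $(b_1,\dots,b_d)\sim N(0,\Sigma)$ and $b_{m-j+1}=b_j$. The errors have distribution function $F$. The variable $V_j^{(k)}$ is the $k$th partial sum of a $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ vector, so that
$$V_j^{(k)}\sim\mathrm{Beta}(\alpha_0-B_k,B_k)\quad(k<K),\qquad V_j^{(K)}=1,$$
with $\alpha_0=\sum_l\alpha_l$ and $B_k=\sum_{l>k}\alpha_l$.

The data are the covariates $x$, the log inspection time $Y$, and the states $S_1,\dots,S_m$ at that time. The vector $b$, the errors, the Dirichlet vectors and $(x,Y)$ are mutually independent. The law of $(x,Y)$ is fixed and known.

Let $\theta=(\Sigma,F,\alpha,g,\beta)$, and let $P_\theta$ be the law of one observation. Write $F_k$ for the distribution function of $\epsilon_j+\log V_j^{(k)}$, and set $F_0=1$. The likelihood is determined by
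$$P_\theta(S_j\ge k_j\text{ for all }j\mid x,Y=y)=\mathbb E\prod_{j=1}^mF_{k_j}(y-\mu_j-b_j).\tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use two conditions on the conditional density $q(y\mid x)$ of $Y$, each uniform in $x$:

- **(D1)** $q(y\mid x)\ge c$ on some interval.
- **(D2)** $q(y\mid x)\ge ce^{-Cy^2}$ on some half-line $(-\infty,y_0]$.

Condition (D2) covers gamma, Weibull and lognormal inspection times, and uniform times starting at zero.

### 2.2 Identifiability of parameters

**Proposition 1.** *Assume (D1), and let $\Sigma,\tilde\Sigma$ be positive definite. If $P_\theta=P_{\tilde\theta}$, then $\Sigma=\tilde\Sigma$.*

No moments of $F$ are needed, and none of the other parameters is held fixed.

### 2.3 Estimation of the spatial covariance

Fix $s\ge0$, $L\ge1$, a compact set $\mathcal A\subset(0,\infty)^K$, and a constant $M$ that is large enough in terms of $s$ and $L$. Let $\Theta$ consist of the parameters for which $\Sigma$ has eigenvalues in $[1/M,M]$, $F(M)-F(-M)\ge1/2$, $\alpha\in\mathcal A$, and $g$ is $L$-Lipschitz. Let $\Theta_s\subset\Theta$ further require that $F$ have a density $f$ with Sobolev norm $\|f\|_{H^s}\le M$, and that $f\ge1/M$ on $[-2L-2,2L+2]$. Put
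$$r=1+s+\min_{\alpha\in\mathcal A}(\alpha_2+\dots+\alpha_K).$$
Matrices carry the operator norm.

The *gaps* of $(g,\beta)$ are the values taken by $|\mu_j-\mu_{m-j+1}|$. They all vanish if the covariates are at subject level. We call $\alpha$ *nonresonant* if the sums $B_k+B_l$, $k\le l$, are distinct and no difference $B_k-B_l$, $k<l$, is an integer. This holds for almost every $\alpha$, and always when $K=1$. When all gaps vanish, even integer differences may be allowed.

**Theorem 1.**

*(a) Under (D2), some estimator satisfies*
$$\sup_{\theta\in\Theta_s}\mathbb E_\theta\|\hat\Sigma-\Sigma\|\le C(\log n)^{-r}.$$
*Under (D1), the same holds with $\log n/\log\log n$ in place of $\log n$.*

*(b) Let the law of $(x,Y)$ be arbitrary, and suppose that the minimum defining $r$ is attained at a nonresonant $\alpha$. Fix an admissible $(g,\beta)$ with finitely many gaps, and $\Sigma_0$ with eigenvalues in $(1/M,M)$. For large $n$ there are $\theta_n,\tilde\theta_n\in\Theta_s$, both with these values of $(\alpha,g,\beta)$ and with covariances $\Sigma_0+t_nI$ and $\Sigma_0$, such that*
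$$t_n\asymp(\log n)^{-r},\qquad \mathrm{TV}\big(P_{\theta_n}^{\otimes n},P_{\tilde\theta_n}^{\otimes n}\big)\to0.$$

By (b), every estimator has risk at least $(1/2-o(1))t_n$ at one of the two parameters. Since $g=0$ is admissible, the minimax rate over $\Theta_s$ under (D2) and nonresonance is $(\log n)^{-r}$, for every covariate distribution.

The slow rate concerns only the direction $\Sigma+tI$, and it is caused by the common inspection time.

**Proposition 2.**

*(a) Under (D2), some estimator satisfies $\sup_\Theta\mathbb E_\theta\inf_{t\in\mathbb R}\|\hat\Sigma-\Sigma-tI\|\le Cn^{-c}$.*

*(b) Suppose instead that the teeth have separate log inspection times, with joint conditional density at least $ce^{-C\|y\|^2}$ on $(-\infty,y_0]^m$. Then some estimator satisfies $\sup_\Theta\mathbb E_\theta\|\hat\Sigma-\Sigma\|\le Cn^{-c}$.*

### 2.4 The exact risk in the two-state model

**Theorem 2.** *Let $K=1$, with no covariates ($g=0$). Assume that $q(y)\ge ce^{-C|y|}$ on $\mathbb R$ and $\mathbb E|Y|^m<\infty$. Then*
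$$\inf_{\hat\Sigma}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\frac{\|\hat\Sigma-\Sigma\|}{\min_j\Sigma_{jj}}=\frac{\pi^2/6+o(1)}{\log n}.$$
*Moreover, let $\Sigma_0$ have eigenvalues in $(1/M,M)$, and put $\lambda(\Sigma_0)=\min_{k\in\mathbb Z^d\setminus\{0\}}k^\top\Sigma_0k$. If $\Sigma$ is restricted to any neighborhood of $\Sigma_0$, the minimax risk for the loss $\|\hat\Sigma-\Sigma\|$ is at least $(\pi^2/6-o(1))\lambda(\Sigma_0)/\log n$.*

Log-logistic inspection times satisfy the assumptions. The constant is locally sharp whenever $\lambda(\Sigma_0)$ is the smallest diagonal entry of $\Sigma_0$. This holds, for example, if the smallest eigenvalue is at least half that entry.

The following heuristic explains the constant. Round the errors to a grid of mesh $h$. At a common inspection time, this amounts to comparing the unrounded errors of two opposing teeth with the *same* rounded threshold. The rounding therefore looks like an extra shared effect of variance $h^2/12$, which is the correction of Sheppard (1898). A Gaussian effect of variance $v$ hides the grid as long as $e^{-2\pi^2v/h^2}\le n^{-1/2}$. This leaves an ambiguity of $\pi^2v/(3\log n)$, and the best estimator errs by half of it.

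## 3 Application: the GAAD design

The GAAD study has $m=28$ and $K=3$, with four subject-level covariates and a jaw indicator. If time is measured from a common origin, the linear-link model of Das et al. has a single gap, so Theorem 1(b) applies to it for nonresonant $\alpha$. It applies to any admissible link once the continuous covariate, body mass index, is grouped.

Das et al. find an approximately tridiagonal precision matrix. Theorem 1(b) limits how finely this can be verified, because
$$(\Sigma_0+tI)^{-1}=\Sigma_0^{-1}-t\Sigma_0^{-2}+O(t^2).$$
If $\Sigma_0^{-1}$ is tridiagonal with nonzero neighbor entries, then $\Sigma_0^{-2}$ has nonzero second-neighbor entries. Hence no test can uniformly separate a nearest-neighbor model from one with second-neighbor dependence of size $c(\log n)^{-r}$.

The intermediate states help considerably. At their simulation value $\alpha=(3,4,2)$, we have $(B_1,B_2,B_3)=(6,2,0)$. With zero gaps and (D2), the rate is $(\log n)^{-(7+s)}$, against $(\log n)^{-(1+s)}$ when only tooth loss is recorded. By Proposition 2(b), simulations with independent gamma inspection times for the teeth belong to a different, polynomial regime.

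## 4 Conclusions

Sharing a random effect between opposing teeth identifies the spatial covariance from one visit, but only with logarithmic accuracy. By Proposition 2(a), knowing a single diagonal entry would restore a polynomial rate.

Our bounds are minimax statements over nonparametric classes. They do not describe a fixed finite Gaussian mixture, or posterior contraction at one particular $F$. The upper bounds allow continuous gaps and resonant $\alpha$, but we have not determined the local rates in these cases. Continuous gaps arise from a curved link with ungrouped body mass index. The tooth-specific eruption times used in the GAAD analysis are also outside our setting. Under (D1) alone, the upper and lower bounds differ by a power of $\log\log n$.

# Supplementary Materials

Let $\phi_v$ be the $N(0,v)$ density, and write $\mathcal G_vG=G*\phi_v$. Fourier transforms use the kernel $e^{-\mathrm i\omega y}$. The *spectrum* of a bounded function is the support of its distributional Fourier transform. For a set $A$ of state vectors, let $p_\theta(A\mid x,y)=P_\theta(S\in A\mid x,Y=y)$.

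## A Identifiability of parameters

### A.1 The tetrachoric series

Let $(Z_1,Z_2)$ be centered Gaussian with variances $v_1,v_2$ and covariance $t$. For bounded $G_1,G_2$, Mehler's formula gives
$$\mathbb E\,G_1(y-Z_1)G_2(y-Z_2)=\sum_{i\ge0}\frac{t^i}{i!}(\mathcal G_{v_1}G_1)^{(i)}(y)\,(\mathcal G_{v_2}G_2)^{(i)}(y).\tag{A.1}$$
Here $v^{i/2}(\mathcal G_vG)^{(i)}(y)/\sqrt{i!}$ is the $i$th orthonormal Hermite coefficient of $G(y+\sqrt v\,\cdot)$. The squares of these coefficients sum to at most $\|G\|_\infty^2$, so (A.1) holds up to and including $|t|=\sqrt{v_1v_2}$.

Fix $x$ and two teeth $j\ne l$. Put $v_j=\operatorname{Var}b_j$, $\sigma_{jl}=\operatorname{Cov}(b_j,b_l)$, and
$$u_j(y)=P_\theta(S_j\ge1\mid x,y)=\mathcal G_{v_j}F_1(y-\mu_j).$$
Every entry of $\Sigma$ is some $\sigma_{jl}$, the diagonal entries coming from opposing teeth. Let $\xi_j=\mu_j+\epsilon_j+\log V_j^{(1)}$. Take $(Z_1,Z_2)$ independent of $(\xi_j,\xi_l)$, with variances $v_j,v_l$ and covariance $t$, and define
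$$\Psi(t)=P(\xi_j+Z_1\le0,\ \xi_l+Z_2\le0)=\sum_{i\ge0}\frac{t^i}{i!}u_j^{(i)}(0)u_l^{(i)}(0).\tag{A.2}$$
Then $\Psi(\sigma_{jl})=P_\theta(S_j\ge1,S_l\ge1\mid x,0)$. By the identity of Plackett (1954), $\Psi'(t)$ is the density of $(\xi_j+Z_1,\xi_l+Z_2)$ at the origin for $|t|<\sqrt{v_jv_l}$. Thus $\Psi$ is strictly increasing on the closed interval.

### A.2 Proof of Proposition 1

Let $c_0=\lambda_{\min}(\Sigma)/d$. Since $\Sigma\succeq c_0\mathbf 1\mathbf 1^\top$, we can split a common $N(0,c_0)$ component off all the random effects. Therefore
$$p_\theta(A\mid x,\cdot)=\mathcal G_{c_0}G\quad\text{for some }0\le G\le1,\tag{A.3}$$
and this function is entire.

If $P_\theta=P_{\tilde\theta}$, then (D1) and analyticity give an $x$ at which the conditional probabilities agree for all $y$. The series $\Psi$ and $\tilde\Psi$ then have the same coefficients. By symmetry assume $v_jv_l\ge\tilde v_j\tilde v_l$, so that $\tilde\sigma_{jl}$ lies in the domain of $\Psi$. Then $\Psi(\tilde\sigma_{jl})=\tilde\Psi(\tilde\sigma_{jl})=\Psi(\sigma_{jl})$, whence $\tilde\sigma_{jl}=\sigma_{jl}$. ∎

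## B Upper bounds

### B.1 Two stability lemmas

For $R\ge2$, call $\theta,\tilde\theta\in\Theta$ *$R$-close* if, for some $x$,
$$|p_\theta(A\mid x,z)-p_{\tilde\theta}(A\mid x,z)|\le e^{-R^2}\quad\text{for all }A\text{ and all complex }|z|\le R.$$

**Lemma B.1.** *Let $G=p_\theta(A\mid x,\cdot)-p_{\tilde\theta}(A\mid x,\cdot)$ with $\theta,\tilde\theta\in\Theta$. Let $J\subset[-R,R]$ be an interval of length $\ell$, and suppose that $|\int_IG|\le\delta$ for all intervals $I\subset J$. Then*
$$\sup_{|z|\le R}|G(z)|\le\delta\,(14R/\ell)^{CR^2}+\tfrac12e^{-R^2}.$$

*Proof.* By (A.3), $|G^{(i)}|\le(Md)^{i/2}\sqrt{i!}$ on $\mathbb R$. Let $a$ be the midpoint of $J$ and $U(z)=\int_a^zG$. Let $T$ be the Taylor polynomial of $U$ at $a$ of degree $D=\lceil C_2R^2\rceil$. For large $C_2$,
$$|U(z)-T(z)|\le\big(C_1|z-a|/\sqrt D\big)^D\qquad(|z-a|\le3R),$$
where $C_1$ does not depend on $C_2$. On the same disc, Bernstein's growth inequality for polynomials gives $|T|\le(14R/\ell)^D\max_J|T|$. Hence
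$$|U|\le\delta(14R/\ell)^D+2\big(14C_1R/\sqrt D\big)^D.$$
Take $C_2$ large and apply Cauchy's estimate on unit discs. ∎

**Lemma B.2.** *If $\theta,\tilde\theta$ are $R$-close, then $\inf_t\|\Sigma-\tilde\Sigma-tI\|\le Ce^{-cR^2}$. If both also lie in $\Theta_s$, then $\|\Sigma-\tilde\Sigma\|\le CR^{-2r}$.*

*Proof.* We may assume that $R$ is large. Let $N=\lfloor R^2/M\rfloor$. By Cauchy's estimate,
$$M^{i/2}|u_j^{(i)}(0)-\tilde u_j^{(i)}(0)|/\sqrt{i!}\le e^{-R^2}\qquad(i\le N).$$
Fix teeth $j\ne l$, with $v_jv_l\ge\tilde v_j\tilde v_l$ by symmetry. We have $|\Psi(\sigma_{jl})-\tilde\Psi(\tilde\sigma_{jl})|\le e^{-R^2}$. Comparing the two series at $\tilde\sigma_{jl}$ term by term gives
$$|\Psi(\sigma_{jl})-\Psi(\tilde\sigma_{jl})|\le(2N+3)e^{-R^2}+\mathcal T,\tag{B.1}$$
where $\mathcal T$ is the sum of the absolute values of their terms with $i>N$.

*Off-diagonal entries.* If the teeth are not opposing, both models have correlation at most $\rho=1-M^{-2}$ in absolute value. By Cauchy–Schwarz, $\mathcal T\le2\rho^N$. Also $\Psi'\ge c$ on $|t|\le\rho\sqrt{v_jv_l}$, since $(\xi_j,\xi_l)$ lies in a fixed compact set with probability bounded below. So $|\sigma_{jl}-\tilde\sigma_{jl}|\le Ce^{-cR^2}$.

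*Differences of diagonal entries.* Put $t_j=v_j-\tilde v_j$ and $a_j=\mu_j-\tilde\mu_j$. Applying $\mathcal G_{2M-\tilde v_j}$ to $u_j-\tilde u_j$ gives
$$\mathcal G_{2M+t_j}F_1(y-a_j)=\mathcal G_{2M}\tilde F_1(y)+O(e^{-cR^2}),\qquad y\in[0,1].$$
Thus $|t_j-t_l|\le Ce^{-cR^2}$ follows once we show that
$$\sup_{y\in[0,1]}|\mathcal G_\tau F_1(y-a)-\mathcal G_{\tau'}F_1(y-a')|\ge c(|\tau-\tau'|+|a-a'|),$$
uniformly over $\Theta$, $\tau,\tau'\in[M,3M]$ and $|a|,|a'|\le2L$.

Suppose that the ratio of the left side to $|\tau-\tau'|+|a-a'|$ tends to zero along a sequence. Pass to a subsequence on which $F_1$ converges almost everywhere to a bounded monotone $G$. The mass condition in $\Theta$ makes $G$ nonconstant. We may also assume that
$$\frac{\phi_\tau(\cdot-a)-\phi_{\tau'}(\cdot-a')}{|\tau-\tau'|+|a-a'|}\to\psi\quad\text{in }L^1.$$
The limit is either a nonzero multiple of a difference of distinct Gaussian densities, or a nontrivial combination of the first two derivatives of one. Now $\psi*G=0$ on $[0,1]$, and hence on $\mathbb R$ by analyticity. So $\hat\psi\cdot\widehat{dG}=0$. This is impossible, since $\hat\psi$ is a nonzero entire function and $\widehat{dG}$ is nonzero near the origin. The first assertion follows.

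*Diagonal entries in $\Theta_s$.* Stirling's formula gives, uniformly over $\mathcal A$ and $|\arg\omega|\le\pi/4$ as $|\omega|\to\infty$,
$$\mathbb E\,(V^{(k)})^{-\mathrm i\omega}=\frac{\Gamma(\alpha_0)\Gamma(\alpha_0-B_k-\mathrm i\omega)}{\Gamma(\alpha_0-B_k)\Gamma(\alpha_0-\mathrm i\omega)}=\zeta_k\,\omega^{-B_k}\{1+O(1/|\omega|)\},\tag{B.2}$$
where $\zeta_k=e^{\mathrm i\pi B_k/2}\Gamma(\alpha_0)/\Gamma(\alpha_0-B_k)$ and the left side is continued analytically. Hence $f_1=F_1'$ satisfies $\|f_1\|_{H^{r-1}}\le C$.

The map sending a function to its Hermite coefficients is bounded from $H^k(\mathbb R)$ to $\ell^2$ with weights $(1+i)^k$. For integer $k$ this follows by differentiating the expansion, since the Gaussian density is bounded. For real $k\ge0$ it follows by interpolation. If $F_1(-\mu_j+\sqrt{v_j}\,\cdot)$ has coefficients $h_i$, its derivative has coefficients $\sqrt{i+1}\,h_{i+1}$. Consequently $\sum_i i^rh_i^2\le C$, and $\mathcal T\le CN^{-r}$.

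Finally, $f_1\ge M^{-1}P(V^{(1)}\ge e^{-1})\ge c$ on $[-2L-1,2L+1]$. So, throughout $|t|<\sqrt{v_jv_l}$,
$$\Psi'(t)=\mathbb E f_1(-\mu_j-Z_1)f_1(-\mu_l-Z_2)\ge c\,P(|Z_1|\le1,|Z_2|\le1)\ge c.$$
Now (B.1) gives the second assertion. ∎

### B.2 Proof of Theorem 1(a) and Proposition 2

Let $Q$ be the law of $Y+Z$, with $Z\sim N(0,2M)$ independent of $Y$. The law of $Y-\mu_j-b_j$ is at most $CQ$, and $b_j$ has a bounded density. So (2.1) gives
$$\mathrm{TV}(P_\theta,P_{\tilde\theta})\le C\Big(\|\Sigma-\tilde\Sigma\|+\|\beta-\tilde\beta\|+\|g-\tilde g\|_\infty+\sum_k\|F_k-\tilde F_k\|_{L^1(Q)}\Big).$$
The Lipschitz links and the distribution functions have $\delta$-entropy $O(1/\delta)$ in these norms (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). The minimum distance estimator of Yatracos (1985), on a $\delta$-net of size $\mathcal N$, has total variation risk $O(\delta+\sqrt{\log\mathcal N/n})$. We thus obtain an estimator $\hat\theta$, with values in $\Theta$ or $\Theta_s$ as required, whose risk is $O(n^{-1/3})$.

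With probability $1-O(n^{-1/6})$, there is therefore an $x$ with
$$\int\max_A|p_\theta(A\mid x,y)-p_{\hat\theta}(A\mid x,y)|\,q(y\mid x)\,dy\le n^{-1/6}.\tag{B.3}$$
Under (D2), use Lemma B.1 with $J=[-R,-R/2]$ and $\delta=Ce^{CR^2}n^{-1/6}$. It shows that $\theta,\hat\theta$ are $R$-close for $R^2=c\log n$. Under (D1), a fixed $J$ and $\delta=Cn^{-1/6}$ give the same with $R^2=c\log n/\log\log n$. Lemma B.2 proves Theorem 1(a) and Proposition 2(a).

With separate inspection times, (B.3) holds with $y\in\mathbb R^m$, by the same argument with $Q$ averaged over the teeth. For scalar $y$ and $\varsigma\in(0,1)$, define
$$p^*_\theta(A\mid x,y)=\mathbb E\,p_\theta(A\mid x,y\mathbf 1+\sqrt\varsigma Z),\qquad Z\sim N(0,I_m).$$
Splitting according to whether $\max_j\sqrt\varsigma|Z_j|\le R/4$ gives
$$|p_\theta^*-p_{\hat\theta}^*|\le C_\varsigma e^{CR^2}n^{-1/6}+2me^{-R^2/(32\varsigma)}\quad\text{on }[-R,-R/2].$$
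Since (A.3) holds for $p^*$, Lemma B.1 applies with constants free of $\varsigma$. Choosing first $\varsigma$ and then $c$ small gives $R$-closeness for $p^*$ with $R^2=c\log n$.

Now $p^*$ is a common-time model with effects $b_j-\sqrt\varsigma Z_j$. Distinct teeth keep their covariances, and all their correlations are bounded away from $\pm1$. The off-diagonal argument of Lemma B.2 therefore applies to opposing teeth as well. This proves Proposition 2(b). ∎

## C Proof of Theorem 1(b)

As in deconvolution lower bounds (Matias, 2002), we make two models agree at low frequencies. Here the *products* in (2.1) must agree too. We generate the required quadratic terms by fast oscillations, an idea that goes back to Nash (1954).

**Step 1. Reduction to low frequencies.** Let $\Omega^2=8M\log n$. Write $G\equiv G'$ if $G-G'$ has no spectrum in $(-\Omega,\Omega)$, and put $G^\Delta=G(\cdot+\Delta)$. Let $\mathcal D$ be the set of gaps together with $0$. It suffices to find admissible $F,\tilde F$ and $t\asymp\Omega^{-2r}$ with
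$$\tilde F_k\tilde F_l^\Delta\equiv\mathcal G_t(F_kF_l^\Delta),\qquad 0\le k,l\le K,\quad\Delta\in\mathcal D.\tag{C.1}$$

Indeed, under $(\Sigma_0,\tilde F)$ and $(\Sigma_0+tI,F)$, the probability (2.1) is an expectation over $N(0,\Sigma_0)$ of a product of $d$ factors in $[0,1]$. These factors are translates of the left and right sides of (C.1), respectively. Split an $N(0,I/M)$ component off the Gaussian vector, so that each factor is smoothed by $\mathcal G_{1/M}$.

If $G\equiv0$, then $\mathcal G_{1/M}G=G*\psi$, where $\hat\psi$ is $e^{-\omega^2/(2M)}$ on $|\omega|\ge\Omega-1$, cut off smoothly to zero on $|\omega|\le\Omega-2$. Moreover
$$\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le Ce^{-\Omega^2/(4M)}=Cn^{-2}.$$
So the probabilities (2.1) differ by $O(n^{-2})$, uniformly in $(x,y)$. By inclusion–exclusion, the sample laws are within $O(1/n)$ in total variation.

**Step 2. An envelope.** Let
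$$w(y)=\frac2\pi\,\frac{y-\sin y}{y^3}.$$
This is a probability density with $\hat w(\omega)=(1-|\omega|)_+^2$ and $w(y)\asymp(1+y^2)^{-1}$. Let $F^\circ$ be its distribution function. For $a=1,2$, let $\mathcal X_a$ be the space of continuous complex functions with finite norm $\sup|G|/w^a$. We use the following fact repeatedly.

**(M)** If $\psi\in C^6_c(-7,7)$ and $\Omega\ge1$, the Fourier multiplier $\psi(\cdot/\Omega)$ has norm at most $C\|\psi\|_{C^6}$ on $\mathcal X_1$ and on $\mathcal X_2$.

It holds because the kernel is bounded by $C\|\psi\|_{C^6}\Omega(1+\Omega|z|)^{-6}$, while $w(y-z)\le C(1+z^2)w(y)$. Let $\Pi$ be such a multiplier, with symbol equal to $1$ on $[-2\Omega,2\Omega]$ and supported in $[-3\Omega,3\Omega]$.

**Step 3. The frequencies.** Let $\Lambda$ be a large constant, to be fixed below. Implied constants do not depend on $\Lambda$ or $\Omega$ until it is fixed. Put
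$$\omega_*=\Lambda\Omega,\qquad\varepsilon=\Lambda^{-1}\omega_*^{-1-s},\qquad t=\Lambda^{-1}\varepsilon^2\omega_*^{-2B_1}=\Lambda^{-3}\omega_*^{-2r}.$$
Consider the pairs $(E,\Delta)$ with $E=B_k+B_l$, $1\le k\le l\le K$, and $\Delta\in\mathcal D\cup(-\mathcal D)$. Let $J$ be their number. The functions $(\lambda,\vartheta)\mapsto\lambda^{-E}e^{-\mathrm i\vartheta\Delta}$ are linearly independent on $(1,2)\times\mathbb R$. So there are $J$ points $(\lambda_h,\vartheta_h)$, with distinct $\lambda_h$, at which their matrix of values is invertible.

By almost periodicity, we can choose $\omega_h=\lambda_h\omega_*+O(1)$ so that $e^{-\mathrm i\omega_h\Delta}$ is within any fixed tolerance of $e^{-\mathrm i\vartheta_h\Delta}$ for all these $\Delta$. For large $\Lambda$, the map
$$(\gamma_h)_{h\le J}\longmapsto\Gamma_{E,\Delta}=\sum_h(\omega_h/\omega_*)^{-E}e^{-\mathrm i\omega_h\Delta}\gamma_h\tag{C.2}$$
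then has a uniformly bounded inverse. The $\omega_h$ also exceed $8\Omega$ and are at least $8\Omega$ apart.

**Step 4. The two error laws.** For continuous complex functions $\gamma_h$ with $\|\gamma_h\|_\infty\le1$, set $a_h^\pm=w\pm\Pi(w\gamma_h)$ and
$$\tilde F=\mathcal G_tF^\circ+2\varepsilon\operatorname{Re}\sum_ha_h^+e^{\mathrm i\omega_hy},\qquad F=F^\circ+2\varepsilon\operatorname{Re}\sum_ha_h^-e^{\mathrm i\omega_hy}.$$
The oscillating parts vanish at infinity. By (M), their derivatives are bounded by $C\varepsilon\omega_*w$. These derivatives have spectrum in $[-3\omega_*,3\omega_*]$, so their $H^s$ norms are $O(1/\Lambda)$. Also $\mathcal G_tw=(1+O(t))w$, by (M) at unit scale. Hence, for large $\Lambda$, both $F$ and $\tilde F$ are distribution functions satisfying the conditions of $\Theta_s$. Relation (C.1) is immediate if $k=0$ or $l=0$.

**Step 5. The products.** Let $k,l\ge1$ and $E=B_k+B_l$. By (B.2), the function
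$$\xi\longmapsto\zeta_k^{-1}\omega_h^{B_k}\,\mathbb E\,(V^{(k)})^{-\mathrm i(\omega_h+\xi)}-1$$
extends holomorphically to $|\xi|\le7\Omega$ and is $O(1/\Lambda)$ there. By Cauchy's estimates, a smooth cutoff and (M), convolution with the law of $\log V^{(k)}$ therefore sends $a_h^\pm e^{\mathrm i\omega_hy}$ to
$$\zeta_k\omega_h^{-B_k}\,(a_h^\pm+\mathcal E_{kh}a_h^\pm)\,e^{\mathrm i\omega_hy},$$
where $\mathcal E_{kh}$ is a multiplier of norm $O(1/\Lambda)$ on $\mathcal X_1$.

Multiply out the two sides of (C.1). A term with a nonzero carrier frequency $\pm\omega_h$ or $\pm\omega_h\pm\omega_{h'}$ has an amplitude with spectrum in $[-6\Omega,6\Omega]$, so it is $\equiv0$. What remains is
$$\tilde F_k\tilde F_l^\Delta-\mathcal G_t(F_kF_l^\Delta)\equiv-W_{kl\Delta}+2\varepsilon^2\operatorname{Re}\Big\{\zeta_k\bar\zeta_l\sum_h\omega_h^{-E}e^{-\mathrm i\omega_h\Delta}(Q_h^+-\mathcal G_tQ_h^-)\Big\},\tag{C.3}$$
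where, with $Z$ standard normal,
$$Q_h^\pm=(a_h^\pm+\mathcal E_{kh}a_h^\pm)\,\overline{(a_h^\pm+\mathcal E_{lh}a_h^\pm)^\Delta},$$
$$W_{kl\Delta}(y)=\operatorname{Cov}\{F_k^\circ(y-\sqrt tZ),\,F_l^\circ(y+\Delta-\sqrt tZ)\}.$$

Since $\log V^{(k)}$ has a finite second moment, $(F_k^\circ)'\le Cw$. Thus $|F_k^\circ(y-z)-F_k^\circ(y)|\le C|z|(1+z^2)w(y)$, and $|W_{kl\Delta}|\le Ctw^2$.

On functions with spectrum in $[-6\Omega,6\Omega]$, the operator $\mathcal G_t-1$ has $\mathcal X_2$ norm $O(t\Omega^2)=O(1/\Lambda)$, by (M). Therefore
$$Q_h^+-\mathcal G_tQ_h^-=2\,\Pi(w\gamma_h)\,w^\Delta+2w\,\overline{\{\Pi(w\gamma_h)\}^\Delta}+N_h(\gamma),$$
where $N_h$ maps the unit ball into $\mathcal X_2$ with norm and Lipschitz constant $O(1/\Lambda)$. Because $w$ has spectrum in $[-1,1]$, we may delete $\Pi$ from the first two terms without changing their class under $\equiv$.

Set the resulting right side of (C.3) equal to zero and divide by $4\varepsilon^2\omega_*^{-E}ww^\Delta$. This gives the following sufficient condition for (C.1):
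$$\operatorname{Re}\Big\{\zeta_k\bar\zeta_l\big[\Gamma_{E,\Delta}(y)+\overline{\Gamma_{E,-\Delta}(y+\Delta)}\big]\Big\}=\rho_{kl\Delta}(\gamma)(y).\tag{C.4}$$
The real-valued maps $\rho_{kl\Delta}$ have supremum norm and Lipschitz constant $O(1/\Lambda)$ on the unit ball. For the term coming from $W_{kl\Delta}$, this uses $t\omega_*^E/\varepsilon^2\le1/\Lambda$, which holds because $E\le2B_1$. This is the step that determines the exponent $r$.

**Step 6. Solving the equations.** The left side of (C.4) has a bounded real-linear right inverse. By nonresonance, each $E$ belongs to exactly one unordered pair $\{k,l\}$, so we can treat the pairs separately.

- For $\Delta=0$, only $k\le l$ is needed. Take $\Gamma_{E,0}=\rho_{kl0}/\{2\operatorname{Re}(\zeta_k\bar\zeta_l)\}$. The denominator is nonzero unless $B_k-B_l$ is an odd integer.
- For $\Delta>0$, take $\Gamma_{E,-\Delta}=0$. If $k=l$, take $\Gamma_{E,\Delta}=\rho_{kk\Delta}/|\zeta_k|^2$. If $k<l$, solve
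$$\operatorname{Re}(\zeta_k\bar\zeta_l\Gamma_{E,\Delta})=\rho_{kl\Delta},\qquad\operatorname{Re}(\bar\zeta_k\zeta_l\Gamma_{E,\Delta})=\rho_{lk\Delta}.$$
These two real equations are independent because $B_k-B_l\notin\mathbb Z$.

Then recover $\gamma$ by inverting (C.2). For large $\Lambda$, the composition of this right inverse with $\rho$ is a contraction of the unit ball. Its fixed point solves (C.4). With $\Lambda$ now fixed, $t\asymp\Omega^{-2r}\asymp(\log n)^{-r}$. ∎

## D Proof of Theorem 2

### D.1 Lower bound

Fix $\eta>0$. The sawtooth $\pi-\vartheta$ on $(0,2\pi)$ has mean square $\pi^2/3$, and its Fejér means have derivative at least $-1$. Normalizing a Fejér mean of high order gives a real trigonometric polynomial $e_1$, of some degree $J$, with mean zero, mean square one, and $e_1'\ge-(1+\eta)\sqrt3/\pi$. Let $e_0=1$ and $e_i(\vartheta)=\sqrt2\cos\{(J+i)\vartheta\}$ for $i\ge2$. These functions are orthonormal. Put
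$$\Omega^2=\frac{(1+2\eta)\log n}{\lambda(\Sigma_0)},\qquad t=\frac{\pi^2}{3(1+2\eta)^2\Omega^2},\qquad H=\mathcal G_tF^\circ,$$
and define
$$\tilde F(y)=\sum_{i\ge0}\frac{t^{i/2}}{\sqrt{i!}}H^{(i)}(y)\,e_i(\Omega y).$$
By (M) at unit scale, $H'\asymp w$ and $|H^{(i)}|\le C^iw$ for $i\ge1$. Hence
$$\tilde F'=H'\{1+\sqrt t\,\Omega\,e_1'(\Omega y)+O(1/\Omega)\}>0$$
for large $n$. Since $\tilde F-H$ vanishes at infinity, $\tilde F$ is a distribution function, and it is admissible.

Both $\tilde F$ and $\tilde F^2$ have the form $\sum_{k\in\mathbb Z}a_k(y)e^{\mathrm ik\Omega y}$, where $\sum_k\|a_k\|_\infty\le C$ and each $a_k$ has spectrum in $[-2,2]$. For $\tilde F$, we have $a_0=\mathcal G_tF^\circ$. For $\tilde F^2$, orthonormality and (A.1) give
$$a_0=\sum_i\frac{t^i}{i!}(H^{(i)})^2=\mathcal G_t\{(F^\circ)^2\}.$$

Insert these expansions in (2.1) for the parameter $(\Sigma_0,\tilde F)$, obtaining a sum over $k\in\mathbb Z^d$. The term $k=0$ is exactly (2.1) for $(\Sigma_0+tI,F^\circ)$. Every other term is the $N(0,\Sigma_0)$ smoothing of a function with spectrum in $\Omega k+[-2,2]^d$. Cut off the Gaussian characteristic function near this cube, as in Step 1 of Section C. The smoothing then reduces the supremum norm by the factor
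$$C\exp\{-\Omega^2k^\top\Sigma_0k/(2+2\eta)\}=o(n^{-1/2}),$$
uniformly in $k\ne0$. So the conditional cell probabilities of the two models differ by $o(n^{-1/2})$, uniformly in $y$.

Under $F^\circ$, every cell probability is at least $c(1+|y|)^{-m}$. Since $\mathbb E|Y|^m<\infty$, the chi-square divergence per subject is $o(1/n)$, and the sample laws merge in total variation. Every estimator thus has risk at least $(1/2-o(1))t$ at one of the two parameters. Letting $\eta\downarrow0$ proves the local bound. Taking $\Sigma_0=I$ proves the global lower bound. ∎

### D.2 An inequality for positive measures

**Lemma D.1.** *For every finite positive measure $\nu$ on $\mathbb R$ and every $\Omega>0$,*
$$\int_{|\omega|>\Omega}\frac{|\hat\nu(\omega)|^2}{\omega^2}\,d\omega\le\frac{\pi^2}{3\Omega^2}\int_{|\omega|\le\Omega}|\hat\nu(\omega)|^2\,d\omega.$$

*Proof.* We use the Beurling–Selberg majorant method. By scaling, take $\Omega=2\pi$. For each $a>0$, Graham and Vaaler (1981) construct an integrable entire function $M_a\ge e^{-a|\cdot|}$ with spectrum in $[-2\pi,2\pi]$ and integral $\coth(a/2)$. Put $D=M_a-e^{-a|\cdot|}\ge0$. Then
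$$|\hat D|\le\coth(a/2)-2/a\le a/6,\qquad \hat D(\omega)=-\frac{2a}{a^2+\omega^2}\quad(|\omega|>2\pi).$$
Consequently,
$$0\le2\pi\iint D(y-y')\,d\nu(y)\,d\nu(y')\le\frac a6\int_{|\omega|\le2\pi}|\hat\nu|^2-\int_{|\omega|>2\pi}\frac{2a|\hat\nu|^2}{a^2+\omega^2}.$$
Divide by $2a$ and let $a\downarrow0$. ∎

### D.3 Upper bound

**Step 1. A confidence set.** Fix $\eta\in(0,1/6)$ and let $\varrho=(\log n)^{2/3}$, so that $q\ge n^{-o(1)}$ on $[-\varrho,\varrho]$. Let $\mathcal C_n$ be the set of $\theta\in\Theta$ with
$$\sup_{A,I}\Big|\frac1n\sum_{i=1}^n\frac{\mathbf 1\{S_i\in A,\ Y_i\in I\}}{q(Y_i)}-\int_Ip_\theta(A\mid y)\,dy\Big|<n^{-1/2+\eta},$$
where $i$ indexes subjects and $I$ ranges over subintervals of $[-\varrho,\varrho]$. Intervals form a Vapnik–Chervonenkis class, so at the true parameter the supremum has expectation at most $n^{-1/2+o(1)}$. Hence $\mathcal C_n$ contains the truth with probability $1-O(n^{-\eta/2})$.

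Estimate each entry of $\Sigma$ by the midpoint of its range over $\mathcal C_n$, and use the identity matrix if $\mathcal C_n$ is empty. By Lemmas B.1 and B.2, the covariances of any two members differ by a multiple of the identity, up to $O(n^{-c})$. It remains to bound the range of one diagonal entry.

**Step 2. Low frequencies agree.** Take two members whose $j$th diagonal entries are $v>\tilde v$. Put $t=v-\tilde v$, $H=\mathcal G_tF$, and
$$G_1=\tilde F-H,\qquad G_2=\tilde F^2-\mathcal G_t(F^2).$$
The functions $\mathcal G_{\tilde v}G_1$ and $\mathcal G_{\tilde v}G_2$ are differences of conditional probabilities. They are bounded by one, and their integrals over subintervals of $[-\varrho,\varrho]$ are at most $2n^{-1/2+\eta}$ in absolute value.

Let $W=M/\eta$, $\chi=\phi_W$, and $\Omega^2=(1-\eta)(1-6\eta)(\log n)/\tilde v$. Completing the square gives $\chi(y)e^{-\mathrm i\omega y}=\mathcal G_{\tilde v}\psi_\omega(y)$, where
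$$\psi_\omega(y)=\exp\Big\{\frac{W\tilde v\omega^2}{2(W-\tilde v)}-\frac{\mathrm iW\omega y}{W-\tilde v}\Big\}\,\phi_{W-\tilde v}(y).$$
For $|\omega|\le\Omega$, the exponential has modulus at most $n^{1/2-3\eta}$. We have
$$\widehat{\chi G_1}(\omega)=\int\psi_\omega\,\mathcal G_{\tilde v}G_1,\qquad\widehat{\chi\,dG_1}(\omega)=-\int\psi_\omega'\,\mathcal G_{\tilde v}G_1.$$
Integrate by parts on $[-\varrho,\varrho]$ and use the Gaussian tail outside. Treat $\int\chi^2G_2$ in the same way, noting that $\chi^2$ is a multiple of $\phi_{W/2}$. For large $n$ this yields
$$\sup_{|\omega|\le\Omega}\big(|\widehat{\chi G_1}|+|\widehat{\chi\,dG_1}|\big)+\Big|\int\chi^2G_2\Big|\le n^{-\eta}.\tag{D.1}$$

**Step 3. High frequencies are small.** Let $\|\cdot\|_{\rm lo}$ and $\|\cdot\|_{\rm hi}$ be the $L^2(d\omega/2\pi)$ norms of the Fourier transform on $|\omega|\le\Omega$ and on $|\omega|>\Omega$. Put $U=\|\chi H'\|_2$. The mass condition in $\Theta$ and Cauchy–Schwarz give $U\ge c$.

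We have $d(\chi\tilde F)=\chi\,d\tilde F+\chi'\tilde F\,dy$. Since $\chi'\tilde F$ has uniformly bounded variation, $\|\chi'\tilde F\|_{\rm hi}=O(\Omega^{-1/2})$. Apply Lemma D.1 to the positive measure $\chi\,d\tilde F$, and then use (D.1):
$$\|\chi\tilde F\|_{\rm hi}\le\frac{\pi}{\sqrt3\,\Omega}\|\chi\,d\tilde F\|_{\rm lo}+O(\Omega^{-3/2})\le(1+o(1))\frac{\pi U}{\sqrt3\,\Omega}.$$
By (D.1) again, $\|\chi\tilde F\|_{\rm lo}\le\|\chi H\|_2+O(n^{-\eta/2})$. Thus
$$\|\chi\tilde F\|_2^2\le\|\chi H\|_2^2+(1+o(1))\frac{\pi^2U^2}{3\Omega^2}.$$

On the other hand, the first two terms of (A.1) give $\mathcal G_t(F^2)\ge H^2+t(H')^2$. With (D.1), this implies
$$\|\chi\tilde F\|_2^2\ge\|\chi H\|_2^2+tU^2-n^{-\eta}.$$
Comparing the last two displays, we obtain, uniformly over pairs in $\mathcal C_n$,
$$v-\tilde v\le(1+o(1))\,\frac{\pi^2\,\tilde v}{3(1-\eta)(1-6\eta)\log n}.$$

Choose $j$ to minimize the true $\Sigma_{jj}$. When $\mathcal C_n$ contains the truth, $\tilde v=(1+o(1))\Sigma_{jj}$ throughout $\mathcal C_n$. By Step 1, the midpoint estimator then errs in operator norm by at most half the last bound, plus $O(n^{-c})$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎
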